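\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\col}{\operatorname{col}}

\title{A Short Proof of Event-Triggered Cooperative Global Robust Practical Output Regulation for a Class of Nonlinear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Liu and Huang on cooperative global robust practical output regulation by distributed event-triggered control. The controller, the triggering rule and the hypotheses are theirs: unity relative degree, input-to-state stable zero dynamics with a local quadratic dissipation rate, a neutrally stable linear leader, polynomial steady-state inputs, and a fixed digraph rooted at the leader. As in their theorem, the gains do not depend on the required accuracy and the Zeno behavior is excluded. The proof examines only the agent with the largest weighted tracking error, which reduces the network and the sampling to one scalar inequality. A single case distinction then supplies both the Lyapunov function and the gain. The proof also allows any relative triggering threshold below one, provided the gain is large enough, and an example shows that this range cannot be enlarged.
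\end{abstract}

\section{Introduction}
In cooperative robust output regulation, a group of uncertain followers must track the output of a leader and reject the disturbances it generates, using only information from their neighbors. For nonlinear followers, the problem was solved by continuous-time control laws with distributed internal models in \cite{Dong,Su}. Event-triggered control, see for example \cite{Tabuada}, suits a digital platform better, since the input is held constant until a measured error reaches a threshold.

Liu and Huang \cite{LH} combined the two techniques for agents of unity relative degree over a directed graph. Under Assumptions \ref{A1}--\ref{A5} below, their main theorem gives a piecewise constant distributed control law that keeps all trajectories bounded and has no Zeno behavior. The ultimate tracking error is made arbitrarily small by reducing one triggering parameter, with the gains left unchanged.

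The proof in \cite{LH} works with the relative errors measured by the agents. In these coordinates the inputs are coupled through the graph. The coupling is handled by the diagonal stability of $\mathcal M$-matrices and an integral Lyapunov function, taken from \cite{Su}, that contains the gain to be designed. The proof also calls on a lemma of Xu and Huang for the cascade of the zero dynamics and the internal model, the theorem on changing supply functions \cite{ST}, and, twice, a lemma on separating variables \cite[Lemma 7.8]{Huang}. The same tools are used in the recent paper \cite{Peng} on prescribed performance for these agents. References \cite{Khan,Wang} treat event-triggered control of lower triangular agents, but with different controllers that use state feedback.

The proof given here is simpler in two respects. First, we keep the tracking errors as coordinates and measure them in a weighted maximum norm. An agent that attains this norm measures a relative error of the correct sign and of at least the size of the norm. Only the input of that agent has to be estimated, so no $\mathcal M$-matrix theory is needed and the Lyapunov function does not contain the gain. Second, we collect all remaining terms in one expression and show that it is nonpositive by splitting the state space into two regions. This replaces the cascade lemma, the subsequent change of supply functions, and both separations of variables.

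The ingredients have precedents. Maximum-type Lyapunov functions are classical for consensus \cite{Moreau} and for positive systems \cite{Rantzer}, and a related small-gain treatment of directed networks appears in \cite{LJ}. The rescaling of a Lyapunov function and the split into two regions are the idea of Sontag and Teel \cite{ST}, which we carry out directly on the closed loop. The internal model and the coordinates are those of \cite{Dong,Huang,Nik}, and the argument against the Zeno behavior is essentially that of \cite{LH}. Our contribution is the use of the maximum norm for this closed loop and the shortening that follows from it. No lemma of \cite{LH} is used.

{\bf Notation.} The vector obtained by stacking $a_1,\dots,a_s$ is $\col(a_1,\dots,a_s)$, and $\|\cdot\|$ is the Euclidean norm. The symbols $e,\bar z,\bar\eta,\bar g$ stand for the stacked vectors of $e_i,\bar z_i,\bar\eta_i,\bar g_i$, $i=1,\dots,N$. A class $\mathcal K_\infty$ function is an increasing homeomorphism of $[0,\infty)$.

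\section{Problem formulation and preliminaries}
As in \cite{Dong,LH}, the followers and the leader are
\begin{gather}
\dot z_i=f_i(z_i,y_i,v,w),\quad \dot y_i=g_i(z_i,y_i,v,w)+b_i(w)u_i,\quad e_i=y_i-y_0,\quad i=1,\dots,N,\label{plant}\\
\dot v=Sv,\qquad y_0=q(v,w).\label{exo}
\end{gather}
Follower $i$ has state $(z_i,y_i)\in\mathbb R^n\times\mathbb R$, scalar input $u_i$ and tracking error $e_i$. The leader has state $v\in\mathbb R^{n_v}$, and $w\in\mathbb R^{n_w}$ is an unknown constant. All functions are smooth, $b_i(w)>0$, and $f_i(0,0,0,w)$, $g_i(0,0,0,w)$, $q(0,w)$ vanish for every $w$.

The network is a fixed digraph on the nodes $0,1,\dots,N$, where node $0$ is the leader. We set $\bar a_{ij}=1$ if $(j,i)$ is an edge, in which case $j$ is a neighbor of $i$, and $\bar a_{ij}=0$ otherwise. There are no self-loops. With $e_0=0$, agent $i$ measures only
\begin{equation}\label{ev}
e_{vi}=\sum_{j=0}^N\bar a_{ij}(y_i-y_j)=\sum_{j=0}^N\bar a_{ij}(e_i-e_j).
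\end{equation}

\begin{Problem}\label{P}
Let compact sets $\mathbb V\subset\mathbb R^{n_v}$, $\mathbb W\subset\mathbb R^{n_w}$ and a number $\epsilon>0$ be given. For each agent $i$, find a dynamic control law with piecewise constant output and a rule for its update times, both using only $e_{vi}$ and the state of that controller, with the following properties. Whenever $w\in\mathbb W$ and $v(t)\in\mathbb V$ for all $t\ge0$, and from every initial state of the followers and controllers,
\begin{enumerate}
\item the closed-loop solution is defined and bounded on $[0,\infty)$;
\item $\limsup_{t\to\infty}\|e(t)\|\le\epsilon$.
\end{enumerate}
\end{Problem}

We write $\mu=(v,w)$ and $\Omega=\mathbb V\times\mathbb W$. The first three assumptions of \cite{LH} serve to construct the internal model.

\begin{Assumption}\label{A1}
The matrix $S$ is diagonalizable over $\mathbb C$, and its spectrum lies on the imaginary axis.
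\end{Assumption}

\begin{Assumption}\label{A2}
For each $i$, some smooth function $\mathbf z_i(v,w)$ with $\mathbf z_i(0,w)=0$ satisfies
$\frac{\partial\mathbf z_i}{\partial v}Sv=f_i(\mathbf z_i,q,v,w)$ for all $(v,w)$.
\end{Assumption}

\begin{Assumption}\label{A3}
Each steady-state input
$\mathbf u_i(v,w)=b_i^{-1}\big(\frac{\partial q}{\partial v}Sv-g_i(\mathbf z_i,q,v,w)\big)$
is a polynomial in $v$ whose coefficients are functions of $w$.
\end{Assumption}

We recall the standard construction \cite{Huang,Nik}. By Assumptions \ref{A1} and \ref{A3}, $\mathbf u_i(v(t),w)$ is a trigonometric polynomial with frequencies in a fixed finite set. Hence, for some $s_i$, the vector $\tau_i(v,w)=\col(\mathbf u_i,\dot{\mathbf u}_i,\dots,\mathbf u_i^{(s_i-1)})$ satisfies $\dot\tau_i=\Phi_i\tau_i$ and $\mathbf u_i=\Gamma_i\tau_i$. Here $\Phi_i$ is a constant companion matrix with spectrum on the imaginary axis, and $\Gamma_i=[1,0,\dots,0]$. Take a controllable pair $(M_i,Q_i)\in\mathbb R^{s_i\times s_i}\times\mathbb R^{s_i}$ with $M_i$ Hurwitz. Since $(\Gamma_i,\Phi_i)$ is observable and the spectra of $M_i$ and $\Phi_i$ are disjoint, the equation $T_i\Phi_i-M_iT_i=Q_i\Gamma_i$ has a unique solution $T_i$, which is nonsingular \cite[Proposition A.2]{Huang}. Then $\theta_i=T_i\tau_i$ and $\Psi_i=\Gamma_iT_i^{-1}$ satisfy
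\[
\dot\theta_i=M_i\theta_i+Q_i\mathbf u_i,\qquad \mathbf u_i=\Psi_i\theta_i .
\]

The internal model is $\dot\eta_i=M_i\eta_i+Q_iu_i$. Following \cite{Dong}, put
\begin{equation}\label{coord}
\bar z_i=z_i-\mathbf z_i,\qquad \bar\eta_i=\eta_i-\theta_i-b_i^{-1}Q_ie_i,\qquad \bar u_i=u_i-\Psi_i\eta_i .
\end{equation}
Let $\bar g_i(\bar z_i,e_i,\mu)=g_i(\bar z_i+\mathbf z_i,e_i+q,v,w)-g_i(\mathbf z_i,q,v,w)$, and define $\bar f_i$ from $f_i$ in the same way. Then $\dot e_i=\bar g_i+b_i(u_i-\mathbf u_i)$, and substitution gives the augmented system
\begin{equation}\label{aug}
\begin{split}
\dot{\bar z}_i&=\bar f_i(\bar z_i,e_i,\mu),\\
\dot{\bar\eta}_i&=M_i\bar\eta_i+b_i^{-1}(M_iQ_ie_i-Q_i\bar g_i),\\
\dot e_i&=\bar g_i+b_i\Psi_i\bar\eta_i+\Psi_iQ_ie_i+b_i\bar u_i .
\end{split}
\end{equation}
Its state is denoted by $\bar x_c=\col(\bar z,\bar\eta,e)$.

\section{Main Result}
The other two assumptions of \cite{LH} concern the zero dynamics and the graph.

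\begin{Assumption}\label{A4}
For each $i$, there is a $\mathcal C^1$ function $V_i(\bar z_i)$, bounded above and below by class $\mathcal K_\infty$ functions of $\|\bar z_i\|$, such that
\[
\frac{\partial V_i}{\partial\bar z_i}\bar f_i(\bar z_i,e_i,\mu)\le-\alpha_i(\|\bar z_i\|)+\gamma_i(e_i)
\quad\text{for all }\bar z_i,\ e_i\text{ and }\mu\in\Omega .
\]
Here $\gamma_i$ is smooth and positive definite, and $\alpha_i$ is of class $\mathcal K_\infty$ with $\limsup_{s\to0^+}s^2/\alpha_i(s)<\infty$.
\end{Assumption}

\begin{Assumption}\label{A5}
The digraph contains a directed path from node $0$ to each other node.
\end{Assumption}

Given smooth positive gains $\rho_i$, let $\vartheta_i=-\rho_i(e_{vi})e_{vi}$ and $\psi_i=\vartheta_i+\Psi_i\eta_i$. The control law and the event-triggered mechanism of \cite{LH} are
\begin{gather}
u_i(t)=\psi_i(t_k^i),\qquad \dot\eta_i=M_i\eta_i+Q_iu_i,\qquad t\in[t_k^i,t_{k+1}^i),\label{law}\\
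t_{k+1}^i=\inf\big\{t>t_k^i \;\big|\; (\psi_i(t_k^i)-\psi_i(t))^2-\sigma\vartheta_i^2(t)\ge\delta\big\},\label{trig}
\end{gather}
where $t_0^i=0$, $\inf\emptyset=\infty$, $\sigma\ge0$ and $\delta>0$.

Between events the closed loop is a smooth differential equation. The quantity tested in \eqref{trig} is continuous and is nonpositive at $t_k^i$, so $t_{k+1}^i>t_k^i$. Solving from one event to the next therefore gives a continuous, piecewise $\mathcal C^1$ solution on a maximal interval $[0,T_M)$. The time $T_M$ is finite only if the solution is unbounded or events accumulate at $T_M$. Since $\bar u_i-\vartheta_i=u_i-\psi_i$, the rule \eqref{trig} ensures that
\begin{equation}\label{sample}
|\bar u_i-\vartheta_i|\le\sqrt\sigma\,|\vartheta_i|+\sqrt\delta\qquad\text{on }[0,T_M).
\end{equation}

The following lemma contains all that we need about the graph.

\begin{Lemma}\label{L1}
Under Assumption \ref{A5}, there are weights $p_1,\dots,p_N\ge1$ such that the norm
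\[
E=E(e)=\max_{1\le i\le N}|e_i|/p_i
\]
has the following property: if $i\ge1$, $\varsigma\in\{-1,1\}$ and $\varsigma e_i=p_iE$, then $\varsigma e_{vi}\ge E$.
\end{Lemma}

\begin{Proof}
Let $d_i\le N$ be the length of a shortest path from node $0$ to node $i$. Put $m_i=(N+1)^{N-d_i}$ and $p_i=m_0-m_i$, so that $p_0=0$ and $p_i\ge1$ for $i\ge1$. A node $i\ge1$ has at most $N$ neighbors, and one of them has $m_j=(N+1)m_i$. Thus
\begin{equation}\label{weights}
\sum_{j=0}^N\bar a_{ij}(p_i-p_j)=\sum_{j=0}^N\bar a_{ij}(m_j-m_i)\ge(N+1)m_i-Nm_i\ge1 .
\end{equation}
Since $\varsigma e_i=p_iE$ and $\varsigma e_j\le p_jE$ for $j=0,\dots,N$, \eqref{ev} gives $\varsigma e_{vi}\ge E\sum_j\bar a_{ij}(p_i-p_j)\ge E$.
\end{Proof}

\begin{Lemma}\label{L2}
Let Assumptions \ref{A1}--\ref{A5} hold and fix $\lambda>0$. There exist a smooth nondecreasing function $\omega:[0,\infty)\to[1,\infty)$, a locally Lipschitz function $U$, and class $\mathcal K_\infty$ functions $\underline\beta,\bar\beta$ with
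\begin{equation}\label{bounds}
\underline\beta(\|\bar x_c\|)\le U(\bar x_c)\le\bar\beta(\|\bar x_c\|),
\end{equation}
for which the following is true. If $\delta>0$ and
\begin{equation}\label{gain}
0\le\sigma<1,\qquad (1-\sqrt\sigma)\rho_i(s)\ge\omega(s^2)\quad\text{for all }s\in\mathbb R,\ i=1,\dots,N,
\end{equation}
then every closed-loop solution with $\mu(t)\in\Omega$ satisfies
\begin{equation}\label{dU}
\dot U\le-2\|\bar x_c\|^2+\lambda\delta\qquad\text{for almost all }t\in[0,T_M).
\end{equation}
\end{Lemma}

\begin{Proof}
Put $V=\sum_iV_i(\bar z_i)$, $\alpha=\sum_i\alpha_i(\|\bar z_i\|)$ and $\gamma=\|e\|^2+\sum_i\gamma_i(e_i)$, so that $\dot V\le-\alpha+\gamma$. Let $P$ be the positive definite solution of $M^TP+PM=-3I$, where $M=\operatorname{diag}(M_1,\dots,M_N)$. Define
\[
U=E^2+\bar\eta^TP\bar\eta+\int_0^{V}\kappa(s)\,ds ,
\]
where $\kappa$, like $\omega$, is a smooth nondecreasing function with values in $[1,\infty)$, to be chosen in Step 2. The function $U$ is locally Lipschitz, positive definite and radially unbounded, and any such function has bounds of the form \eqref{bounds} \cite[Lemma 4.3]{Khalil}. The positive constants $c_0,c_1,c_2$ below do not depend on $\kappa,\omega,\rho_i,\sigma,\delta$, on $\mu\in\Omega$, or on the solution.

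\smallskip
{\em Step 1: the derivative of $U$.} Along a solution, $\bar x_c$ and $E$ are locally Lipschitz in time, so both are differentiable at almost every $t$. At such a $t$, choose $i$ and $\varsigma=\pm1$ with $\varsigma e_i=p_iE$. By Lemma \ref{L1}, $\varsigma e_{vi}\ge E\ge0$, and therefore $\varsigma\vartheta_i=-|\vartheta_i|$. Now \eqref{sample}, \eqref{gain} and the monotonicity of $\omega$ give the key inequality
\begin{equation}\label{key}
\varsigma\bar u_i\le-(1-\sqrt\sigma)|\vartheta_i|+\sqrt\delta\le-\omega(E^2)E+\sqrt\delta .
\end{equation}
The nonnegative function $p_iE-\varsigma e_i$ vanishes at $t$, so its derivative is zero there, that is, $\dot E=\varsigma\dot e_i/p_i$. Let $c_0$ be the minimum of $2b_j(w)/p_j$ over $1\le j\le N$ and $w\in\mathbb W$. From \eqref{aug}, \eqref{key} and $E\le\|e\|$ we obtain, for some $c_1$,
\begin{align*}
\tfrac{d}{dt}E^2&\le-c_0\omega(E^2)E^2+c_1\|e\|\big(\|\bar g\|+\|\bar\eta\|+\|e\|+\sqrt\delta\big),\\
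\tfrac{d}{dt}\bar\eta^TP\bar\eta&\le-3\|\bar\eta\|^2+c_1\|\bar\eta\|\big(\|\bar g\|+\|e\|\big).
\end{align*}
Add these to $\kappa(V)\dot V\le-\kappa(V)(\alpha-\gamma)$, and use
\[
c_1\|\bar\eta\|(\|\bar g\|+2\|e\|)\le\|\bar\eta\|^2+\tfrac{c_1^2}{4}(\|\bar g\|+2\|e\|)^2,\qquad
c_1\|e\|\sqrt\delta\le\lambda\delta+\tfrac{c_1^2}{4\lambda}\|e\|^2 .
\]
With $G=c_2(\|\bar g\|^2+\|\bar z\|^2+\|e\|^2)$ and $c_2$ large enough, the result is
\begin{equation}\label{R}
\dot U+2\|\bar x_c\|^2-\lambda\delta\le R:=G-\kappa(V)(\alpha-\gamma)-c_0\omega(E^2)E^2 .
\end{equation}

\smallskip
{\em Step 2: choosing $\kappa$ and $\omega$ so that $R\le0$.} On each bounded set of pairs $(\bar z,e)$ there is a constant $C$ such that
\begin{equation}\label{local}
G\le C(\alpha+\gamma),\qquad \gamma\le CE^2\qquad\text{for all }\mu\in\Omega .
\end{equation}
The first bound holds because $\bar g$ is smooth with $\bar g(0,0,\mu)=0$, the ratio $s^2/\alpha_i(s)$ is bounded on every interval $(0,r]$, and $\|e\|^2\le\gamma$. The second holds because $\gamma_i$ is smooth with $\gamma_i(0)=\gamma_i'(0)=0$.

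Also, for any positive numbers $C_1,C_2,\dots$, some smooth nondecreasing function $[0,\infty)\to[1,\infty)$ is at least $C_k$ on $[k-1,k]$ for every $k$. An example is $1+\sum_kC_k\chi(s-k+2)$, where $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

{\em Region $\alpha\ge2\gamma$.} For each integer $k\ge1$, the part of this region where $V\le k$ is bounded, since $V$ bounds $\bar z$ and $\|e\|^2\le\alpha/2$. Moreover $\alpha+\gamma\le3(\alpha-\gamma)$. By \eqref{local}, $G\le C_k(\alpha-\gamma)$ on this part for some $C_k>0$. Choose $\kappa\ge C_k$ on $[k-1,k]$ for every $k$. Then $R\le0$ throughout the region, whatever $\omega$ is.

{\em Region $\alpha<2\gamma$.} The function $\kappa$ is now fixed. The part of this region where $E^2\le k$ is bounded, since $E$ bounds $\gamma$ and $\alpha$ is radially unbounded in $\bar z$. By \eqref{local}, on this part
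\[
G+\kappa(V)\gamma\le(3C+\kappa(V))\gamma\le c_0C_k'E^2
\]
for some $C_k'>0$. Choose $\omega\ge C_k'$ on $[k-1,k]$ for every $k$. Then $R\le0$ in this region too, and \eqref{dU} follows from \eqref{R}.
\end{Proof}

\medskip
We can now prove the theorem of \cite{LH}, with a wider range of $\sigma$.

\begin{Theorem}\label{T}
Let Assumptions \ref{A1}--\ref{A5} hold. Fix $\lambda>0$, take $\omega,\underline\beta,\bar\beta$ from Lemma \ref{L2}, and fix any $\sigma$ and smooth gains $\rho_i$ satisfying \eqref{gain}. Then, for every $\epsilon>0$, the control law \eqref{law} and the mechanism \eqref{trig} solve Problem \ref{P} whenever
\begin{equation}\label{delta}
0<\delta\le\frac{\big(\bar\beta^{-1}(\underline\beta(\epsilon))\big)^2}{\lambda}.
\end{equation}
Moreover, $\|\bar x_c(t)\|\le\epsilon$ for all sufficiently large $t$. Consecutive events of each agent are at least $\tau_d$ apart, where, for a given design, $\tau_d>0$ depends only on $\|\bar x_c(0)\|$.
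\end{Theorem}

\begin{Proof}
If $U\ge\underline\beta(\epsilon)$, then $\|\bar x_c\|^2\ge\lambda\delta$ by \eqref{bounds} and \eqref{delta}. Thus \eqref{dU} gives $\dot U\le-\lambda\delta$ at almost all such times. Since $U(\bar x_c(t))$ is locally absolutely continuous, it follows that
\begin{equation}\label{decay}
U(\bar x_c(t))\le\max\big\{U(\bar x_c(0))-\lambda\delta t,\ \underline\beta(\epsilon)\big\},\qquad t\in[0,T_M).
\end{equation}

By \eqref{coord}, \eqref{bounds} and \eqref{decay}, the variables $z_j,y_j,\eta_j,v,w$ stay in a compact set determined by $\|\bar x_c(0)\|$. Each $\psi_i$ is a smooth function of these variables, and each $u_i$ is a past value of $\psi_i$. Hence the inputs are bounded, and so are the time derivatives of all these variables. Therefore all $\psi_i(t)$ have a common Lipschitz constant $L>0$ on $[0,T_M)$. By \eqref{trig}, $\psi_i$ changes by at least $\sqrt\delta$ between consecutive events of agent $i$, so
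\[
t_{k+1}^i-t_k^i\ge\tau_d:=\sqrt\delta/L .
\]
The solution is bounded and events do not accumulate, so $T_M=\infty$. Finally, \eqref{bounds} and \eqref{decay} give $\|e(t)\|\le\|\bar x_c(t)\|\le\epsilon$ for all $t\ge U(\bar x_c(0))/(\lambda\delta)$.
\end{Proof}

\begin{Remark}
In \cite{LH}, the gains have the form $\rho_i(s)=a\omega_i(s^2)$, the relative threshold satisfies $0<\sigma\le1/a^2$, and $\delta$ is the right side of \eqref{delta} with a particular positive constant $\lambda_3N$ in place of $\lambda$. To recover that statement, take $\lambda=\lambda_3N$, $\omega_i\ge\omega$ and $a\ge2$. Then $(1-\sqrt\sigma)a\ge a-1\ge1$, so \eqref{gain} holds. In both papers the gains and the functions $\underline\beta,\bar\beta$ are supplied by the Lyapunov construction, so their values need not coincide. In both, $\delta$ is the only design parameter that depends on $\epsilon$.
\end{Remark}

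\begin{Remark}
The weights in Lemma \ref{L1} were chosen for brevity. Any $p_i\ge1$ for which the first sum in \eqref{weights} is at least one may be used. For the chain $0\to1\to\dots\to N$, for instance, $p_i=i$ suffices.
\end{Remark}

\section{An Example}
We illustrate Step 2, and the restriction $\sigma<1$, on the Lorenz agents of \cite{Dong,LH}:
\begin{gather*}
\dot z_{1i}=\ell_{1i}(z_{1i}-y_i),\qquad \dot z_{2i}=\ell_{2i}z_{2i}+z_{1i}y_i,\qquad
\dot y_i=\ell_{3i}z_{1i}-y_i-z_{1i}z_{2i}+b_iu_i,\\
\dot v_1=v_2,\qquad\dot v_2=-v_1,\qquad y_0=v_1 .
\end{gather*}
Each entry of $(\ell_{1i},\ell_{2i},\ell_{3i},b_i)$ lies within $1$ of the corresponding entry of $(-6,-8,1,2)$, and $\mathbb V=[-1,1]^2$. The digraph is any one that satisfies Assumption \ref{A5}. Assumptions \ref{A1}--\ref{A4} are checked for these parameters in \cite[Section 4]{LH}, with
\[
V_i=\tfrac{\hbar}{2}\bar z_{1i}^2+\tfrac{\hbar}{4}\bar z_{1i}^4+\tfrac12\bar z_{2i}^2
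\]
and $\hbar$ large. The estimate there gives $\dot V\le-\alpha+\gamma$ with $\alpha=k_1V$ and $\gamma=k_2(\|e\|^2+\|e\|^4)$ for some $k_1>0$ and $k_2\ge1$. We use this pair in \eqref{R}, and write $C$ for constants that may differ from one occurrence to the next.

The only term of $\bar g_i$ that is nonlinear in $(\bar z_i,e_i)$ is $-\bar z_{1i}\bar z_{2i}$, so $G\le C(V+V^{3/2}+\|e\|^2)$. Where $\alpha\ge2\gamma$, this gives $G\le C\sqrt{1+V}\,(\alpha-\gamma)$, and we take $\kappa(s)=k_3\sqrt{1+s}$ with $k_3$ large. Where $\alpha<2\gamma$, we have $V\le C(E^2+E^4)$, and hence $G+\kappa(V)\gamma\le C(1+E^4)E^2$. We take $\omega(s)=k_4(1+s^2)$ with $k_4$ large. Thus, for every $\sigma\in[0,1)$, the conclusions of Theorem \ref{T} hold with
\[
\rho_i(e_{vi})=\frac{k_4}{1-\sqrt\sigma}\,(1+e_{vi}^4).
\]

Now let $\sigma\ge1$, with arbitrary gains and arbitrary $\delta>0$. Start from $v(0)=\col(0,1)$, with all follower and controller states equal to zero. Then $\psi_i(0)=0$, so the held inputs are zero and these states remain zero until the first event. During that time $\psi_i=\vartheta_i$, and the quantity tested in \eqref{trig} is $(1-\sigma)\vartheta_i^2\le0$. No event ever occurs, and $e_i(t)=-\sin t$ for all $t\ge0$. The range $\sigma<1$ in Theorem \ref{T} therefore cannot be enlarged.

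\section{Conclusion}
We have reproved the event-triggered practical regulation theorem of Liu and Huang under its original assumptions. A weighted maximum norm reduces the directed network and the sampling error to the scalar inequality \eqref{key}, and one case distinction completes the Lyapunov estimate. With sufficiently large gains, the argument covers every relative threshold $\sigma\in[0,1)$, which is the largest range possible in general. It relies on the unity relative degree and on the graph being fixed; higher relative degrees and switching graphs are not treated here.

\end{document}
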